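# Approximating the Parallel Replacement Problem for Deteriorating Assets under Arbitrary Demand, Purchase Budgets and a Fixed Number of Challengers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel replacement, a fleet of economically linked assets must be bought, kept and sold at least cost. When demand can fall or purchases are limited by budgets, the no-splitting rule fails. We show that a schedule within a factor $1+\varepsilon$ of optimal can still be found, for any fixed $\varepsilon>0$ and any fixed number of challengers, in time polynomial in the input length and the largest order size. Demand is arbitrary. Each challenger has its own non-decreasing purchase cost function and its own budget in every period, and no budget is exceeded. We assume that costs net of salvage are non-negative, that older assets are at least as costly to hold as newer ones, and that any saving from storage is independent of age. For one challenger, the time is polynomial in the input length alone. The method rests on a relaxation in which each generation of assets enters the fleet under one purchase plan and leaves it under another. Hardness results limit how far the conclusions can be strengthened.

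**Keywords:** Parallel Replacement, Capital Budgeting, Multiple Challengers, Approximation Scheme.

## 1 Introduction

The owner of a fleet must decide in every period which assets to sell and how many new ones to buy. Fixed charges reward buying many assets together, while budgets force purchases apart. In either case the assets cannot be scheduled one at a time, and the number of possible age distributions is exponential.

Jones et al. [12] introduced the problem with fixed charges and constant demand, known as parallel replacement under economies of scale (PRES). They proved that clusters of equal age need not be split and, under deterioration, that older clusters are replaced first. Chen [4] obtained a shortest path algorithm under further cost assumptions and applied Benders' decomposition otherwise. Rajagopalan [14] and Chand et al. [3] allowed demand to grow.

Karabakal et al. [13] studied capital rationing, and Hartman [8] combined fixed charges, budgets and general demand in one integer program. Hartman and Luo [9] derived valid inequalities from the no-splitting rule for constant and non-decreasing demand. They proposed several asset types, or *challengers*, as the next case to study. Büyüktahtakın et al. [2] proved PRES NP-hard and developed inequalities for multiple challengers. We know of no earlier approximation scheme for parallel replacement with fluctuating demand or with budgets.

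The analogy with lot sizing drawn in [9] suggests looking for one. Capacitated lot sizing with monotone costs has a fully polynomial approximation scheme (van Hoesel and Wagelmans [10]), but its state is a single inventory level. A closer relative is unsplittable flow cover, in which a demand profile is covered by intervals of given size and cost. It has a 4-approximation [1] and, for quasi-polynomially bounded sizes, a quasi-polynomial scheme (Höhn et al. [11]). That model has no choice of order size, no retirement decisions and only one kind of capacity.

Our approach avoids recording the age distribution. We allow a solution to use one purchase plan while a generation of assets is being bought, and a different plan when the same generation is sold. The two plans need only agree, coarsely, on when the money is spent. They can then be spliced into one plan that serves both purposes at almost no extra cost.

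There are three results. Their cost assumptions are stated in Section 2.

1. For a fixed number of deteriorating challengers, each with its own purchase costs and budgets, a $(1+\varepsilon)$-approximation can be computed in time polynomial in the input length and the largest order size (Theorem 3). A linear program of the same size gives an equally accurate lower bound.
2. For one deteriorating challenger with ordinary demand constraints, there is a polynomial-time approximation scheme even when quantities are written in binary (Theorem 4).
3. Under standard complexity assumptions, the exponent of the running time must depend on $\varepsilon$, the first result cannot be extended to shared budgets, and the second fails without deterioration (Theorem 1).

Several ingredients are borrowed. Duplicating variables is the idea of Lagrangean decomposition [7]. Cutting a sequence at an extreme partial sum is familiar from the cycle lemma [6]. Guessing a coarse description of the intervals through a common point is used in [11], and indexing a recursion by rounded cost while maximizing quantity is used in [10].

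## 2 PRES under Arbitrary Demand and Budgets

There are periods $1,\dots,T$ and challengers $\kappa=1,\dots,m$. We omit $\kappa$ when discussing one challenger. An asset bought in period $s$ has *vintage* $s$. No order exceeds a given integer $D\ge1$, such as the peak demand. The variables and costs are:

- $X_{sj}$ = the number of assets of vintage $s$ owned in period $j\ge s$, so that $X_{ss}$ is the order size;
- $y_j=\sum_{s\le j}X_{sj}$ = the number of assets owned in period $j$;
- $f_s(q)$ = the cost of buying $q$ assets in period $s$ and owning them in that period;
- $h_{sj}$ = the cost of holding one asset of vintage $s$ in period $j>s$;
- $g_j(y^1,\dots,y^m)$ = the cost of meeting the demand of period $j$ with the given fleet.

The general problem, GPRES, is

$$\min\ \sum_{\kappa=1}^m\sum_{s=1}^T\Big(f^\kappa_s(X^\kappa_{ss})+\sum_{j>s}h^\kappa_{sj}X^\kappa_{sj}\Big)+\sum_{j=1}^T g_j(y_j^1,\dots,y_j^m)\tag{1}$$

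subject to

$$D\ge X^\kappa_{ss}\ge X^\kappa_{s,s+1}\ge\dots\ge X^\kappa_{sT}\ge0,\qquad X\text{ integer}.\tag{2}$$

All costs are non-negative integers or $\infty$, with $\infty\cdot0=0$. The functions can be evaluated in time polynomial in the input length $L$. We write OPT for the optimal value and make three assumptions.

- **(A1)** Each $f_s$ is non-decreasing, and $f_s(0)=0$.
- **(A2)** Each challenger deteriorates: $h_{sj}\ge h_{s'j}$ whenever $s<s'<j$.
- **(A3)** Each $g_j$ is non-increasing in every argument.

To recover the model of [9], let $k_s$ and $p_s$ be the fixed and unit purchase costs. For an asset of age $i$ in period $j$, let $c_{ij}$ be its operating cost, $c'_{ij}$ its storage cost and $r_{ij}$ its salvage value at the start of the period. All are discounted. For $q>0$, set

$$f_s(q)=k_s+(p_s+c'_{0s}-r_{1,s+1})q,\qquad h_{sj}=c'_{j-s,j}+r_{j-s,j}-r_{j-s+1,j+1}.$$

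A physical life $N$ makes $h_{sj}=\infty$ for $j-s\ge N$. A budget makes $f_s(q)=\infty$ when $k_s+p_sq$ exceeds it.

We require the saving from storage, $c_{ij}-c'_{ij}$, to be a number $\delta_j\ge0$ independent of age. Demand $d_j$ is then expressed by $g_j(y)=\delta_jd_j$ for $y\ge d_j$ and $g_j(y)=\infty$ otherwise.

Initial clusters are acquired and held for free in artificial periods before the horizon, in quantities limited to their sizes. Objective (1) then equals the net cost of [9] plus the initial salvage value of the fleet. Our ratios refer to this non-negative total.

Assumption (A2) concerns the periodic cost plus the loss of salvage value. It places no condition on the first-period loss and makes no comparison between challengers. Assumption (A1) admits fixed charges, incremental discounts, truckload charges and supplier capacities. Assumption (A3) admits challengers of different capacities, several kinds of demand and expected shortage costs.

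## 3 Difficulty of GPRES

We first establish what cannot be expected. Part (a) is related to the W[1]-hardness of unsplittable flow cover [5], but here all lifetimes must be equal.

**Theorem 1.**

*(a) GPRES is strongly NP-hard with one challenger, a common physical life, limits on order sizes, and a unit fixed charge as the only cost. Unless FPT = W[1], this case has no $(1+\varepsilon)$-approximation running in time $\phi(\varepsilon)(L+D)^{O(1)}$ for any computable $\phi$.*

*(b) If two challengers with separate demands share a budget in each period, deciding feasibility is strongly NP-hard.*

*(c) Without (A2), the problem with one challenger and demands in binary has no polynomial-time constant-factor approximation unless P = NP.*

**Proof.** (a) We reduce from $k$-Clique, which is NP-hard and W[1]-hard. Let the graph have vertices $1,\dots,n$ and $A$ ordered pairs of adjacent vertices. Put $\omega=\binom k2$ and $w=2\omega$, and take variables $\lambda_1,\dots,\lambda_w\in\{1,\dots,A\}$.

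Each of the first $\omega$ variables assigns an ordered pair of adjacent vertices to a pair of indices $i<i'\le k$. A clique exists exactly when these assignments can agree on every index. Agreement of two assigned vertices $\nu,\nu'$ is expressed by $\nu+(n-\nu')\ge n$ and $\nu'+(n-\nu)\ge n$.

Precede this list of inequalities by $\sum_l(A+1-\lambda_l)\ge\omega(A+1)$, and follow it by $\sum_l\lambda_l\ge\omega(A+1)$. The last $\omega$ variables can always be set to satisfy these two. We obtain a system

$$\sum_{l=1}^w\pi_{rl}(\lambda_l)\ge\theta_r,\qquad r=1,\dots,R,\tag{3}$$

where $0\le\pi_{rl}\le P=\max(n,A)$, $\theta_r\ge0$ and $R=O(k^3)$.

Let $M=wP$, and let the physical life be $N=wA$. *Row* $r$ consists of periods $(r-1)N+1,\dots,rN$. In position $(l-1)A+\lambda$ of row $r$, at most $M+\pi_{rl}(\lambda)$ assets may be ordered. The $R$ rows are followed by $N$ periods without purchases. The non-zero demands are:

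- $lM$ in period $lA$, for $1\le l<w$;
- $wM$ in each of the periods $N,\dots,RN$, increased by $\theta_r$ in period $rN$;
- $(w-l)M$ in period $RN+lA$, for $1\le l<w$.

Given a solution of (3), place full orders in positions $(l-1)A+\lambda_l$ of every row. This meets all demands with $Rw$ orders.

Conversely, suppose $Rw$ orders suffice. A demand of $lM$ with $l\le w$ needs $l$ orders, because $(l-1)(M+P)<lM$. Only row $r$ can serve period $rN$, so every row contains exactly $w$ orders. Let their positions be $o_{r1}<\dots<o_{rw}$.

If $o_{r+1,l}>o_{rl}$, at most $w-1$ orders can serve period $rN+o_{rl}$. Hence $o_{rl}$ is non-increasing in $r$. The opening and closing demands give $o_{1l}\le lA$ and $o_{Rl}>(l-1)A$. Thus $o_{rl}=(l-1)A+\lambda_{rl}$ with $1\le\lambda_{rl}\le A$, and the values in row $r$ satisfy inequality $r$ of (3).

The first and last inequalities give $\sum_l\lambda_{1l}\le\sum_l\lambda_{Rl}$. All rows therefore coincide and solve (3). All numbers are polynomially bounded, and accuracy $\varepsilon=1/(2Rw)$ decides whether $Rw$ orders suffice.

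(b) In the same instance, give the first challenger unit price 1 and no fixed charge, and make each order limit the shared budget. Add a second challenger of life $N$, one unit of which costs the whole budget in any period of a row. Its demand is $N-w$ in each period $rN$. This leaves the first challenger at most $w$ orders per row, so feasibility is equivalent to (3).

(c) Take a Set Cover instance with sets $S_1,\dots,S_M$ and elements $1,\dots,n$. Put $C=M^2$ and $\Lambda=n^2C$. Orders are allowed only in periods $1,\dots,M$, and each costs 1 regardless of size. Period $M+i$ has demand $\Lambda^{n-i}$. Let $h_{s,M+i}=C/\Lambda^{n-i}$ if $i\notin S_s$, and let all other holding costs be zero. These costs can be scaled to integers.

A schedule whose orders miss element $i$ pays at least $C$ in period $M+i$. Conversely, given a cover of size $k$, buy for each $i$ a further $\Lambda^{n-i}$ assets from a chosen set containing $i$, and keep them through period $M+i$. The total cost is at most $k+n^2C/\Lambda=k+1$.

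For $M>2\rho$, a $\rho$-approximation therefore yields a $2\rho$-approximation for Set Cover. This is impossible for constant $\rho$ unless P = NP [15]. □

## 4 A Two-Plan Relaxation for GPRES

Call the schedule of a challenger *ordered* if $X_{sj}>0$ and $s<s'\le j$ imply $X_{s'j}=X_{s's'}$. In an ordered schedule, the assets owned are always the newest of those bought so far. The first part of the next lemma is the older cluster rule of [12] in our setting.

**Lemma 1.** *Some optimal solution is ordered for every challenger. For each ordered schedule there are $0=z_0<z_1<\dots<z_R=T$ such that every asset bought in $E_r=(z_{r-1},z_r]$ is kept through period $z_r$ and, if $r<R$, is not owned after period $z_{r+1}$.*

**Proof.** Keep the purchases and the totals $y_j$ of an optimal solution, but own the $y_j$ newest assets in period $j$. Since $X_{jj}\le y_j\le y_{j-1}+X_{jj}$, no sold asset returns, and (2) holds. By (A2), the cost does not increase.

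Let $z_r$ be the earliest final period of ownership among the assets bought after $z_{r-1}$, or $T$ if there are none. Assets bought in $E_r$ are then kept through $z_r$. If $z_{r+1}<T$, it is the final period of a newer asset. In an ordered schedule, they cannot outlast that asset. □

We call the intervals $E_r$ *epochs*. Different challengers may have unrelated epochs.

A *plan* on an epoch $E$ is a vector $x\in\{0,\dots,D\}^E$ of order sizes. We write $x(I)$ for its sum over $I$, $x(\le j)$ for a prefix sum, $x(>j)$ or $x(\ge j)$ for a suffix sum, and $|x|$ for its total. If $E$ ends in period $z$, the cost of buying $q$ assets in period $s$ and keeping them through $z$ is

$$F_s(q)=f_s(q)+q\sum_{j=s+1}^z h_{sj}.$$

The *cost of the plan* is $\sum_sF_s(x_s)$. For $j>z$ and $v\le|x|$, let $H_j(x,v)$ be the cost of holding the $v$ newest assets of $x$ in period $j$.

During its own epoch, a plan contributes to the fleet through its prefix sums. Afterwards its suffix sums matter, as the next lemma shows.

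**Lemma 2.** *Let $x,w$ be plans on $E$, and let $\gamma\ge0$ be an integer with $w(\ge s)\ge x(\ge s)-\gamma$ for all $s$. For $v\le|x|$ and $j>z$,*

$$(v-\gamma)^+\le|w|\qquad\text{and}\qquad H_j\big(w,(v-\gamma)^+\big)\le H_j(x,v).$$

**Proof.** If the $(i+\gamma)$-th newest asset of $x$ has vintage $s$, then $w(\ge s)\ge i$. So the $i$-th newest asset of $w$ exists and is no older. Apply (A2) and the non-negativity of $h$. □

The central observation is that good prefix sums and good suffix sums can be combined with a single cut.

**Lemma 3.** *For any plans $x,\bar x$ on $E$, there is a plan $x\star\bar x$ that equals $x$ on a prefix of $E$ and $\bar x$ on the rest, whose prefix sums are all at least those of $x$, and whose suffix sums are all at least those of $\bar x$. In particular, $|x\star\bar x|\ge\max(|x|,|\bar x|)$.*

**Proof.** Let $k$ maximize $P(j)=x(\le j)-\bar x(\le j)$, with the empty prefix allowed. Let $w$ follow $x$ through period $k$ and $\bar x$ afterwards.

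For $j\ge k$, we have $w(>j)=\bar x(>j)$ and $w(\le j)-x(\le j)=P(k)-P(j)\ge0$.

For $j\le k$, we have $w(\le j)=x(\le j)$ and $w(>j)-\bar x(>j)=P(k)-P(j)\ge0$. □

**Example 1.** Let $x=(2,0,3,0,1,0)$ and $\bar x=(0,3,0,1,0,4)$. Each places one order in every pair of periods. Cutting after period 3 gives $(2,0,3,1,0,4)$, which has both properties of Lemma 3. It uses four orders, whereas the componentwise maximum uses six. With any number of such pairs, the splice adds at most one order. □

To control the cost of a splice in general, we make both plans spend their money at similar times. Let $\varepsilon\le1/2$, with $1/\varepsilon$ an integer. Suppose for now that OPT is finite and that we know a positive integer $U$ with

$$\mathrm{OPT}\le U\le\max(1,2\,\mathrm{OPT}).\tag{4}$$

Put $u=\varepsilon U/(4mT^2)$, and let $\lfloor\cdot\rfloor_u$ round down to a multiple of $u$.

An *allocation* $\sigma$ consists of an epoch, a partition of it into at most $2/\varepsilon+1$ intervals called *blocks*, and an allowance for each block. Allowances are multiples of $u$ in $[0,2U]$, and their sum is denoted $B(\sigma)$. A block with more than one period must have allowance at most $\varepsilon B(\sigma)$. There are $(mT/\varepsilon)^{O(1/\varepsilon)}$ allocations.

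A plan *fits* $\sigma$ if, in each block, the sum of $\lfloor F_s(x_s)\rfloor_u$ is at most the allowance. Lowering entries preserves this property. A plan *fits $\sigma$ with $p$ cuts* if the epoch can be divided into at most $p+1$ intervals, on each of which the plan agrees with some plan that fits $\sigma$.

**Lemma 4.** *A plan of cost $C\le2U$ fits some allocation $\sigma$ with $B(\sigma)\le C$. A plan that fits an allocation $\sigma$ on $E$ with $p$ cuts costs at most $(1+p\varepsilon)B(\sigma)+u|E|$.*

**Proof.** Let $B$ be the sum of the rounded costs of the plan. Starting from the left, alternate between the longest, possibly empty, run of rounded cost at most $\varepsilon B$ and a single period. Each complete pair costs more than $\varepsilon B$, so there are fewer than $1/\varepsilon$ pairs. Take the non-empty parts as blocks and their rounded costs as allowances.

For the second statement, a block containing $i$ cuts has rounded cost at most $i+1$ times its allowance. Only blocks with several periods can contain cuts, so each cut adds at most $\varepsilon B(\sigma)$. Rounding hides at most $u$ per period. □

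These definitions and Lemma 4 also apply when the $F_s$ are replaced by other non-decreasing functions that vanish at zero. Section 6 uses this.

A solution of the **two-plan relaxation** specifies, for each challenger:

1. a partition of the horizon into epochs $E_1,\dots,E_R$, with an allocation $\sigma_r$ on each;
2. an *entry plan* $x^r$ and an *exit plan* $\bar x^r$ on $E_r$, both fitting $\sigma_r$;
3. for $r<R$, a non-increasing sequence of integers $v_j\in[0,|\bar x^r|]$, $j\in E_{r+1}$.

Set $v_j=0$ on $E_1$, and set $y_j=x^r(\le j)+v_j$ for $j\in E_r$. The value of the solution is

$$\sum_\kappa\sum_r\Big(B(\sigma_r)+\sum_{j\in E_{r+1}}H_j(\bar x^r,v_j)\Big)+\sum_jg_j(y_j^1,\dots,y_j^m),\tag{5}$$

where $E_{R+1}$ is empty. The entry and exit plans of an epoch need not even contain the same number of assets.

**Theorem 2.** *The minimum of (5) is at most OPT. A relaxed solution of value $V$ can be converted in polynomial time into a solution of GPRES costing at most $(1+\varepsilon)V+\varepsilon U/4$.*

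**Proof.** Take an ordered optimal solution and its epochs. Use its purchases as both entry and exit plans, with allocations from Lemma 4. Let $v_j$ count the surviving assets of the preceding epoch. By Lemma 1, this reproduces every $y_j$, and (5) is at most OPT.

Conversely, given a relaxed solution, buy according to $x^r\star\bar x^r$ in epoch $E_r$. Keep all these assets through $E_r$, keep the $v_j$ newest in period $j\in E_{r+1}$, and then sell the rest.

Compare suffix sums with those of $\bar x^r$. Lemma 2 with $\gamma=0$ shows that the $v_j$ assets exist and cost at most $H_j(\bar x^r,v_j)$. Comparing prefix sums with those of $x^r$ shows that at least $y_j$ assets are owned. By (A3), no term $g_j$ increases.

The spliced plan fits $\sigma_r$ with one cut, so it costs at most $(1+\varepsilon)B(\sigma_r)+u|E_r|$. The rounding terms total $mTu\le\varepsilon U/4$. □

Each order in the spliced plan is an order from one of the two plans. This is why budgets are respected exactly.

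## 5 Shortest Path Implementation

In the relaxation, an exit plan can be chosen one vintage at a time as its assets are sold. The earlier purchases need not be remembered.

**Theorem 3.** *Under (A1)–(A3), one can find a solution of GPRES costing at most $(1+2\varepsilon)\mathrm{OPT}$, or determine that $\mathrm{OPT}=\infty$, in time*

$$(mT/\varepsilon)^{O(m/\varepsilon)}\,D^{O(m)}\,L^{O(1)}.$$

*If OPT is finite, one can also construct in this time a linear program whose value lies between $(1-2\varepsilon)\mathrm{OPT}$ and OPT.*

**Proof.** We minimize (5) as a shortest path problem. During epoch $E_r$, the state of a challenger records:

- the allocations $\sigma_{r-1}$ and $\sigma_r$;
- the quantity $a$ bought so far under the entry plan;
- the number $v$ of assets of the preceding exit plan still owned;
- the vintage $s$ now being sold, and the number $\rho$ of its assets still owned;
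- the amount that each of the two plans has spent in its current block.

In the first epoch there is no preceding plan, and $v=0$. Moves that would exceed an allowance are forbidden. At the start of period $j$, a challenger may make any number of the following exit moves.

- *Sell.* If $\rho>0$, reduce $\rho$ and $v$ by one and pay $\sum_{i=z_{r-1}+1}^{j-1}h_{si}$.
- *Advance.* If $\rho=0$ and $s<z_{r-1}$, increase $s$ by one, choose $\rho=\bar x_s^{r-1}\le\min(D,v)$, and charge $\lfloor F_s(\rho)\rfloor_u$ to the block of $s$.

The challenger then chooses $x_j^r$, charges its rounded cost to its block, and adds $x_j^r$ to $a$. After all challengers have moved, the path pays $g_j$ at their values $a+v$.

If $j=z_r$, further exit moves must now bring $v$ to zero, with holding costs summed through period $j$. If also $j<T$, the challenger chooses an allocation $\sigma_{r+1}$ starting in period $j+1$ and a new $v\in\{0,\dots,TD\}$. It sets $s=z_{r-1}$ and resets its other counters to zero. The path pays $B(\sigma)$ whenever an allocation $\sigma$ is chosen, including the first.

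A complete path determines entry and exit plans fitting their allocations, with unvisited entries equal to zero. The value of $v$ chosen at the start of an epoch equals the total of the exit plan, since $v$ must reach zero. Assets are sold oldest first, so the payments for sales add up to the terms $H_j$ of (5). Thus each path gives a relaxed solution whose value is its length. Conversely, each relaxed solution is traced by such a path.

The network is acyclic. Each challenger has $(mT/\varepsilon)^{O(1/\varepsilon)}D^{O(1)}$ states, which gives the stated bound for one value of $U$.

Run the procedure for every power of two $U$ up to twice an upper bound on finite objective values. There are $L^{O(1)}$ such powers. Apply the conversion of Theorem 2 to each shortest path, and keep the cheapest schedule. Any path of finite length gives a schedule of finite cost, so infeasibility is detected correctly.

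Some power of two satisfies (4). For it, the cost is at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon U/4$. If $\mathrm{OPT}\ge1$, this is at most $(1+2\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the cost is less than 1 and hence zero.

Finally, if $C$ is the best cost found, then $U=\max(1,C)$ satisfies (4). The unit flow linear program on its network has value $V\le\mathrm{OPT}$. For $\mathrm{OPT}\ge1$, Theorem 2 gives $\mathrm{OPT}\le(1+\varepsilon)V+\varepsilon\,\mathrm{OPT}/2$. Hence $V\ge(1-2\varepsilon)\mathrm{OPT}$. □

## 6 One Challenger with Large Demands

We now remove the dependence on $D$ when $m=1$ and $g_j$ expresses the constraint $y_j\ge d_j$. Non-negative constants in $g_j$ can only improve the ratio, so we drop them.

Quantities cannot simply be scaled, because a budget may leave no room to repair a rounding error. Instead, we repair errors in an entry plan with surplus from the preceding exit plan, and conversely.

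Let $Q$ contain $0$, $D$ and the following quantities: for all $s$, all $j>s$ and each integer $0\le k\le2U/u$, the largest $q\le D$ with $f_s(q)\le ku$ and the largest $q\le D$ with $h_{sj}q\le ku$. This set has polynomial size and is found by binary search. If a term $f_s(q)$ or $h_{sj}q$ is at most $2U$, rounding $q$ up to $Q$ increases it by at most $u$.

Round every entry of an ordered optimal schedule up to $Q$. Rounding preserves zeros, equalities and weak inequalities. The result $X^*$ is therefore feasible and ordered, and

$$\operatorname{cost}(X^*)\le\mathrm{OPT}+T^2u\le2U.\tag{6}$$

Let $\sigma^-$ and $\sigma$ be allocations on consecutive epochs $E^-$ and $E=(z,z^+]$. A *transition* consists of:

- an exit plan $\bar x$ fitting $\sigma^-$ with three cuts;
- an entry plan $x$ fitting $\sigma$ with three cuts;
- non-increasing integers $v_j\in[0,|\bar x|]$ with $x(\le j)+v_j\ge d_j$ for all $j\in E$.

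Its cost is $\sum_{j\in E}H_j(\bar x,v_j)$. Let $X^j$ be the plan formed by the $v_j$ newest assets of $\bar x$. The transition is *regular* if both plans fit without cuts and all entries of $\bar x$ and of every $X^j$ lie in $Q$.

**Lemma 5.** *If $\sigma^-$ and $\sigma$ admit a regular transition of cost $K\le2U$, then a transition of cost at most*

$$(1+3\varepsilon)K+2u\big(|E^-|+|E|\big)$$

*can be found in time $(T/\varepsilon)^{O(1/\varepsilon)}L^{O(1)}$.*

**Proof.** Fix such a regular transition. We first modify it, and then show how to search for the modified form.

*Step 1: Reference plans.* Given a non-empty family of plans, let $w^0$ be a member of largest total. Let $\Delta\ge0$ be the maximum of $w(I)-w^0(I)$ over members $w$ and prefixes $I$, including the empty prefix. For a pair $(w,I)$ attaining $\Delta$, let $w^1$ agree with $w$ on $I$ and with $w^0$ elsewhere. Then, for every member $w$ and every prefix $I$,

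$$w^0(I)\ge w(I)-\Delta,\qquad |w^1|=|w^0|+\Delta\ge|w|+\Delta.\tag{7}$$

Thus the worst shortfall of $w^0$ equals a surplus obtainable with one cut. The same construction works with suffixes. Ties are broken by a fixed rule.

For $t\in E$, let $\mathcal A_t$ consist of the plans that fit $\sigma$ and vanish after $t$. It contains $x$ truncated at $t$. The prefix construction gives plans $a_t^0,a_t^1$ and a number $\alpha_t$.

Let $s_t$ be the oldest vintage present in $X^t$, with $s_t=z$ if $X^t=0$. Put $\rho_t=X^t_{s_t}$, and note that $s_t$ is non-decreasing in $t$. Define

$$G_s^t(q)=q\sum_{j=z+1}^t h_{sj},\qquad K_t=\sum_sG_s^t(X_s^t)\le K.$$

By Lemma 4, $X^t$ fits some allocation $\tau_t$ for the costs $G^t$, with $B(\tau_t)\le K_t$. Let $\mathcal B_t$ consist of the plans on $E^-$ that:

- vanish before $s_t$ and equal $\rho_t$ at $s_t$;
- fit $\sigma^-$;
- fit $\tau_t$ for $G^t$ and, if $t>z+1$, fit $\tau_{t-1}$ for $G^{t-1}$.

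This family contains $X^t$, because $X^t\le\bar x$ and $X^t\le X^{t-1}$. The suffix construction gives plans $b_t^0,b_t^1$ and a number $\gamma_t$.

*Step 2: Balancing shortfall against surplus.* Plans in $\mathcal A_{z+1}$ have at most one non-zero entry, so $\alpha_{z+1}=0\le\gamma_{z+1}$. Let $t$ be the last period with $\alpha_t\le\gamma_t$, and put $t'=\min(t+1,z^+)$. Define

$$a=a_t^0\star a_{t'}^1,\qquad b=b_t^1\star b_{t'}^0.$$

The plan $a$ fits $\sigma$ with two cuts, and $b$ fits both $\sigma^-$ and $\tau_t$ with two cuts.

Overwrite the entries of $b$ up to $s_t$ by $0,\dots,0,\rho_t$, as in $X^t$. This lowers no entry, because $s_{t'}\ge s_t$, and $\rho_{t'}\le\rho_t$ when $s_{t'}=s_t$. Afterwards $b$ fits $\tau_t$ with three cuts.

The new entry plan follows $a$ through $t'$ and $x$ afterwards. The new exit plan follows $\bar x$ through $s_t$ and $b$ afterwards. Each fits its allocation with three cuts.

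In a period $j\le t$, hold $X^j-X^t+b$. These are the newest assets of the new exit plan. By (7) and Lemma 3, there are at least $v_j+\gamma_t$ of them, while $a(\le j)\ge x(\le j)-\alpha_t$. Demand is met because $\alpha_t\le\gamma_t$. By Lemma 4, the cost of these periods increases in total by

$$\sum_sG_s^t(b_s)-K_t\le3\varepsilon K+u|E^-|.$$

In a period $j>t$, hold the $(v_j-\gamma_{t+1})^+$ newest assets of $b$. By (7) and Lemma 3, the suffix sums of $b$ are at least those of $X^{t+1}$ minus $\gamma_{t+1}$. Lemma 2 shows that these assets exist and that the cost of period $j$ does not increase.

Since $a$ vanishes after $t+1$ and $|a|\ge x(\le t+1)+\alpha_{t+1}$, the new entry plan supplies at least $x(\le j)+\alpha_{t+1}$ assets in such a period. Demand is met because $\alpha_{t+1}>\gamma_{t+1}$.

Finally, for $j>t$, round the number held up to the set

$$W=\{\,b(>s)+\min(q,b_s):s\in E^-,\ q\in Q\,\}.$$

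Its largest element is $|b|$, so the numbers held remain non-increasing. The rounding costs at most $u$ per period. We now have a transition of cost at most

$$(1+3\varepsilon)K+u\big(|E^-|+|E|\big).\tag{8}$$

*Step 3: The search.* Enumerate $t$ and the data defining $\mathcal B_t$ and $\mathcal B_{t'}$. These comprise at most three allocations, two vintages and two members of $Q$. Discard choices that give an empty family.

For any interval $I$, the sum $w(I)$ can be maximized over each of our families by a recursion over periods. Its state is the amount spent in the current block of each of at most three allocations. For each choice of amounts spent in a period, it takes the largest quantity they allow, unless the entry is prescribed. Hence $a$ and $b$ can be computed in polynomial time.

Given $a$ and $b$, the remaining decisions form two independent problems.

For the periods after $t$, work forward. Choose the numbers held from $W$ and the orders after $t'$, which must fit $\sigma$ when extended by zeros. The state records the period, the number held, the spending in the current block and the sum of the rounded costs $\lfloor H_j\rfloor_u$. For each state, store the largest quantity bought so far by a partial solution meeting all demands so far. A larger quantity permits every continuation that a smaller one does. For the same reason, only the largest order for each amount spent need be tried.

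For the periods up to $t$, work backward and choose the holdings of vintages up to $s_t$. The state records a period $j$, a vintage $s$, the number $\rho\in Q$ held of that vintage, the spending in its block and the rounded cost so far. For each state, store the largest total $n$ of the vintages in $(s,s_t]$, which are already fixed and are held in full. Start from $(j,s,\rho)=(t,s_t,\rho_t)$ with $n=0$. There are three moves.

- Increase $\rho$ within $Q$.
- Close period $j$. This requires $n+\rho+b(>s_t)+a(\le j)\ge d_j$. Pay $\lfloor h_{sj}\rho\rfloor_u$ and decrease $j$.
- Close vintage $s$ with order size $\rho$. Charge $\lfloor F_s(\rho)\rfloor_u$ to its block of $\sigma^-$ and pay $\lfloor G_s^j(\rho)\rfloor_u$. Add $\rho$ to $n$, decrease $s$ and reset $\rho$ to zero.

Once all vintages are closed, $\rho$ stays zero. The recursion ends when all periods are closed as well. Again a larger stored value permits every continuation. The holding cost of the vintages after $s_t$ is a constant here.

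In both recursions, discard states of rounded cost above $6U$, which exceeds (8). Polynomially many states remain. For every enumerated choice, complete solutions of the two recursions combine into a transition.

For the correct choice, the transition of Step 2 is a candidate. The two recursions round at most $|E^-|+|E|$ cost terms in total. The cheapest transition found therefore exceeds (8) by at most $u(|E^-|+|E|)$. □

**Theorem 4.** *Consider GPRES with one challenger and demand constraints $y_j\ge d_j$, under (A1) and (A2), with all quantities in binary. One can find a solution costing at most $(1+\varepsilon)\mathrm{OPT}$, or determine infeasibility, in time $(T/\varepsilon)^{O(1/\varepsilon)}L^{O(1)}$.*

**Proof.** Try all powers of two for $U$, as in Theorem 3, and consider one satisfying (4). Add an artificial epoch $\{0\}$, with allowance zero, in which nothing can be bought.

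Form a network whose nodes are allocations. For allocations $\sigma^-,\sigma$ on consecutive epochs, run the search of Lemma 5. If it finds a transition, add an arc whose length is $B(\sigma)$ plus the cost of that transition.

By Lemmas 1 and 4, $X^*$ supplies a sequence of allocations joined by regular transitions. By (6) and Lemma 5, some path from the artificial epoch to an epoch ending at $T$ has length at most

$$V=(1+3\varepsilon)(\mathrm{OPT}+T^2u)+4Tu.$$

A shortest such path gives each epoch an entry plan and an exit plan, where the last exit plan is zero. Splice them as in Theorem 2. Each spliced plan fits its allocation with seven cuts. The schedule is feasible and costs at most

$$(1+7\varepsilon)V+Tu=\mathrm{OPT}+O(\varepsilon)U.$$

Run the procedure with $\varepsilon$ divided by a sufficiently large constant. The ratio then follows from (4) if $\mathrm{OPT}\ge1$, and from integrality if $\mathrm{OPT}=0$. Infeasibility is detected as in Theorem 3. □

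## 7 Conclusions and Directions for Future Research

Under deterioration and the cost assumptions of Section 2, near-optimal replacement schedules can be computed without the no-splitting rule. Apart from asset counts, a generation need only pass on a coarse record of when its money was spent. This gives a scheme that is polynomial in the input length and the order size for a fixed number of challengers, and polynomial in the input length for one challenger. The exponents are large and we report no experiments. Whether allocations with few blocks give useful bounds for branch-and-cut remains to be tested.

Three cases are not settled here: storage savings that vary with age, a fixed charge shared by several challengers, and time polynomial in $\log D$ for more than one challenger. In the first, costs depend on sums over arbitrary intervals of vintages, which splicing does not preserve. In the second, orders that share a charge may be chosen at different stages of the relaxation.
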